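# The Optimal Guaranteed Cost per Copy for Arbitrarily Large Arrays of Uncertain Linear Quantum Systems Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small gain and Popov cost bounds for a linear quantum system with an uncertain quadratic Hamiltonian remain valid, per copy, for any number of identical copies coupled by a constant quadratic perturbation with the same norm bound. This paper studies the least bound with this property. For a nominally stable system with $n$ modes and rational data, its finiteness is decided by a Popov condition with a frequency dependent parameter, and it can be computed to within a factor $40n$. The main result is that, for an absolute constant $c>0$, no algorithm computes it to within a factor $n^c$. This holds regardless of running time, even for systems satisfying the small gain condition. Hence every algorithmically generated hierarchy of bounds valid for all numbers of copies is polynomially conservative on some systems. The result extends to the optimal cost under identical quadratic controller Hamiltonians, when the control weight is part of the data. The proof uses the theorem $\mathrm{MIP}^*=\mathrm{RE}$.

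## I. INTRODUCTION

The Hamiltonian of a quantum device is seldom known exactly, and robustness has therefore been a central topic in coherent feedback control; e.g., see [1]–[4]. For linear quantum systems with Hamiltonian perturbations, the paper [2] gave a small gain stability condition and the paper [3] gave a Popov condition. Xiang, Petersen and Dong [4] turned both into linear matrix inequality (LMI) bounds on a quadratic cost and used them to design controllers. The Popov bound was the better one in their example. This raises the question of how far richer multipliers can go, and whether they can reach the true cost.

These bounds have a property that makes the question precise. A solution of the LMI for one system also solves the LMI for an array of $N$ copies, in which the perturbation may couple the copies to each other. Such methods can therefore do no better than the worst cost per copy over all arrays, denoted by $\mathcal J_\infty$. In stability analysis, passing to many copies is known to simplify matters, since the structured singular value then equals its convex scaling bound [5]. One might expect $\mathcal J_\infty$ to have a similar description.

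The classical counterpart of this question is the robust $H_2$ problem. Multiplier bounds were developed in [6]. The paper [7] obtained an exact condition for slowly varying uncertainty and a set-based description of white noise, but conditions of this type can be conservative for the usual $H_2$ norm [8]. Many robustness problems are NP-hard [9], which still permits convergent hierarchies of growing size. Boundedness of matrix products is undecidable [10], although the associated growth rate can be computed to any accuracy.

In this paper, we show that stability and performance behave very differently. A Popov condition decides stability of all arrays, and $\mathcal J_\infty$ can be computed to within a factor linear in the number of modes $n$. However, approximating $\mathcal J_\infty$ to within a factor $n^c$ would solve the halting problem. Thus no hierarchy of LMIs, multipliers or other checkable certificates valid for every $N$ converges to $\mathcal J_\infty$ for all systems. The least worst-case conservatism of such methods lies between $n^c$ and $40n$.

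The proof has two parts. First, we construct a system whose cost is proportional, up to constant factors and a small tolerance, to the projective packing number of a given graph. Second, we prove a polynomial uncomputability gap for that number which survives the tolerance. The second part starts from $\mathrm{MIP}^*=\mathrm{RE}$ [11], [12]. It uses the conflict graph of [13], whose relation to projective packings was studied in [14], and the expander walk product of [15]. A constant gap for independent set games was obtained in [16]. The additional step needed here is to show that the walk product remains sound for noncommuting, approximately orthogonal matrices.

The paper is organized as follows. Sections II and III describe the systems and their perturbations. Section IV contains the results on performance analysis, and Section V treats controller design. An explicit example is given in Section VI, and conclusions are drawn in Section VII. The result on graphs is proved in the Appendix.

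## II. QUANTUM SYSTEMS

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The usual trace is $\mathrm{Tr}$, and $\mathrm{tr}$ is the trace divided by the order of the matrix. We put $\|Y\|_2=(\mathrm{tr}\,Y^\dagger Y)^{1/2}$.

Consider an open quantum system $(S,L,H)$ with $S=I$ and $n$ modes. Its quadratures $x=(q^T,p^T)^T$ satisfy

$$[x_j,x_l]=i\Theta_{jl},\qquad \Theta=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$

The nominal Hamiltonian is $H_1=\frac12x^TMx$, with $M$ real symmetric, and the coupling vector is $L=\Lambda x$. The matrix $\Sigma=\mathrm{Re}\langle xx^T\rangle$ of the nominal system obeys $\dot\Sigma=F\Sigma+\Sigma F^T+D$, where

$$F=\Theta(M+\mathrm{Im}\,\Lambda^\dagger\Lambda),\qquad D=\Theta(\mathrm{Re}\,\Lambda^\dagger\Lambda)\Theta^T;$$

e.g., see [1]. This description is unitarily equivalent to the description by annihilation and creation operators in [4].

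## III. PERTURBATIONS OF THE HAMILTONIAN

### A. Quadratic Perturbations

Let $z=Ex$, where $E\in\mathbb R^{d\times2n}$. The perturbation Hamiltonian is $H_2=\frac12z^T\Delta z$, where $\Delta$ is constant, real and symmetric, and $\|\Delta\|\le2/\gamma$. This is the class $\mathcal W_3$ of [4]. The class $\mathcal W_4$ of [4] is defined by $0\le\Delta\le(4/\gamma)I$. It gives the same family of systems once $(2/\gamma)E^TE$ is absorbed into $M$, so it needs no separate treatment.

Let $R>0$ be a real cost weight. We call $(M,\Lambda,E,R,\gamma)$ a *plant*. It is *rational* if the real and imaginary parts of all its entries are rational. With

$$G(s)=E(sI-F)^{-1}\Theta E^T,$$

the *small gain condition* of [2] requires that $F$ be Hurwitz and $\|G\|_\infty<\gamma/2$.

### B. Arrays of Identical Systems

Take $N$ copies of the plant, each with its own input fields. Let $\mathcal D_N$ be the set of real symmetric matrices of order $dN$ with norm at most $2/\gamma$. A perturbation $\Delta\in\mathcal D_N$ describes errors within the copies together with crosstalk between them. The drift matrix of the array is

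$$F_\Delta=F\otimes I_N+(\Theta E^T\otimes I_N)\Delta(E\otimes I_N).$$

If $F_\Delta$ is Hurwitz, the cost per copy is

$$\mathcal J(\Delta)=\lim_{T\to\infty}\frac1{NT}\int_0^T\langle x^T(R\otimes I_N)x\rangle\,dt=\frac1N\mathrm{Tr}[(R\otimes I_N)\Sigma],\tag{1}$$

where $F_\Delta\Sigma+\Sigma F_\Delta^T+D\otimes I_N=0$. Otherwise the cost is unbounded over initial states, and we put $\mathcal J(\Delta)=\infty$. Define

$$\mathcal J_N=\sup_{\Delta\in\mathcal D_N}\mathcal J(\Delta),\qquad \mathcal J_\infty=\sup_{N\ge1}\mathcal J_N.$$

For a rational plant and fixed $N$, the value $\mathcal J_N$ is computable by quantifier elimination over the reals.

**Definition 1.** A *copy-independent method* is an algorithm which, given a rational plant, prints a finite or infinite list of rational upper bounds on $\mathcal J_\infty$. The list may be empty, and there is no limit on running time.

Theorems 1 and 2 of [4] provide such methods. Indeed, if $P$ solves one of their LMIs, then $P\otimes I_N$ solves the LMI for the array with the same scalar multiplier, and the total cost bound is multiplied by $N$. More generally, Definition 1 covers any class of finite, mechanically checkable certificates valid for all $N$, since these can be enumerated.

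## IV. PERFORMANCE ANALYSIS

Theorem 1 describes what can be determined about $\mathcal J_\infty$. Theorem 2, the main result, describes what cannot.

### A. Finiteness of the Cost and a Computable Bound

**Theorem 1.** *Suppose that $F$ is Hurwitz. The following are equivalent:*

1. $\mathcal J_\infty<\infty$.
2. $\mathcal J_2<\infty$.
3. *For each real $\omega$ there is a real $\theta$ such that, with $G=G(i\omega)$,*

$$\frac4{\gamma^2}G^\dagger G+i\theta(G-G^\dagger)<I.\tag{2}$$

*When these conditions hold,*

$$\mathcal J_2\le\mathcal J_\infty\le4\pi^2n\,\mathcal J_2.\tag{3}$$

In (2), $\theta=0$ gives the small gain condition, and $\theta$ proportional to $\omega$ gives a Popov condition. The frequency condition is essentially Karow's criterion for complex Hermitian perturbations [17]. Since $4\pi^2<40$, the bound (3) gives a copy-independent method with conservatism at most $40n$.

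Two lemmas are needed for the proof. Put

$$\Phi_\Delta(s)=(R^{1/2}\otimes I_N)(sI-F_\Delta)^{-1}(D^{1/2}\otimes I_N).$$

**Lemma 1.** *Suppose that $s$ is not an eigenvalue of $F$.*

*(a) There exist $N$ and $\Delta\in\mathcal D_N$ for which $s$ is an eigenvalue of $F_\Delta$ if and only if some $w\ne0$ satisfies*

$$|w|\le(2/\gamma)|G(s)w|,\qquad \mathrm{Im}\,w^\dagger G(s)w=0.\tag{4}$$

*In this case one can take $N=2$.*

*(b) If there is no such $w$, then $\|\Phi_\Delta(s)\|\le\sup_{\Delta'\in\mathcal D_2}\|\Phi_{\Delta'}(s)\|$ for all $N$ and $\Delta\in\mathcal D_N$.*

*Proof:* Let $\mathcal S$ be the complex space of triples $(\xi,w,v)$ with

$$s\xi=F\xi+\Theta E^Tw+D^{1/2}v.$$

For $g\ge0$, consider the Hermitian forms

$$h_1=\frac4{\gamma^2}|E\xi|^2-|w|^2,\quad h_2=\mathrm{Im}\,w^\dagger E\xi,\quad h_3=\xi^\dagger R\xi-g^2|v|^2.$$

An eigenvector of $F_\Delta$, or an input amplified by $\Phi_\Delta(s)$ by more than $g$, gives one triple for each copy. These triples satisfy $\sum h_1\ge0$, $\sum h_2=0$ and $\sum h_3>0$. In the eigenvector case we restrict $\mathcal S$ to $v=0$.

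The three sums are real linear functionals of a positive semidefinite matrix on $\mathcal S$. If its rank is at least two, the Hermitian matrices on its range form a space of dimension at least four. Moving in a direction annihilated by the three functionals then lowers the rank while preserving positivity. Hence a single triple has $h_1\ge0$, $h_2=0$ and $h_3>0$. When $v=0$, such triples correspond exactly to solutions of (4).

For such a triple, a scaled Householder reflection, or a multiple of $I$, gives a Hermitian $\Delta_0$ with $\Delta_0E\xi=w$ and $\|\Delta_0\|\le2/\gamma$. Put

$$\Delta'=\mathrm{Re}\,\Delta_0\otimes I_2+\mathrm{Im}\,\Delta_0\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad e=\frac1{\sqrt2}\begin{bmatrix}1\\i\end{bmatrix}.$$

The real symmetric matrix $\Delta'$ is unitarily equivalent to $\Delta_0\oplus\bar\Delta_0$, and $\Delta'(E\xi\otimes e)=w\otimes e$. Thus $\Delta'\in\mathcal D_2$ has the eigenvalue $s$ in case (a), and gain greater than $g$ in case (b). $\square$

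The next proof uses weighted Hankel operators of the kind studied in [18].

**Lemma 2.** *Let $g(t)=Ce^{tA}B$, where $A$ is Hurwitz of order $r$. Let $\Phi$ be the Laplace transform of $g$, and put $\psi=\sup_{\mathrm{Re}\,s>0}2(\mathrm{Re}\,s)\|\Phi(s)\|^2$. Then*

$$\psi\le\int_0^\infty\|g(t)\|_F^2\,dt\le\pi^2r\psi.$$

*Proof:* Denote the integral by $\mathcal I$. The first inequality is the Cauchy–Schwarz inequality. For the second, consider the operators on $L^2(0,\infty)$ with kernels

$$\mathcal K_1(t,u)=(tu)^{-1/4}g(t+u),\qquad \mathcal K_2(t,u)=\frac{(tu)^{1/4}}{t+u}\,g(t+u).$$

The operator $\mathcal K_1$ has rank at most $r$ and squared Hilbert–Schmidt norm $\pi\mathcal I$. Its trace norm is therefore at most $\sqrt{\pi r\mathcal I}$. The Hilbert–Schmidt inner product of $\mathcal K_1$ and $\mathcal K_2$ is $\mathcal I$.

Let $m_\sigma$ be multiplication by $t^{1/4}e^{-\sigma t}$, and let $\Gamma_\sigma$ have kernel $e^{-\sigma(t+u)}g(t+u)$. Then

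$$\mathcal K_2=2\int_0^\infty m_\sigma\Gamma_\sigma m_\sigma\,d\sigma,\qquad \int_0^\infty\sigma^{-1/2}m_\sigma^2\,d\sigma=\sqrt{\pi/2}\,I.$$

Also, $\|\Gamma_\sigma\|\le\sup_\omega\|\Phi(\sigma+i\omega)\|\le\sqrt{\psi/(2\sigma)}$. The Cauchy–Schwarz inequality in $\sigma$ gives $\|\mathcal K_2\|\le\sqrt{\pi\psi}$. Hence $\mathcal I\le\sqrt{\pi r\mathcal I}\sqrt{\pi\psi}$. $\square$

*Proof of Theorem 1:* By Finsler's lemma, (2) holds for some $\theta$ exactly when (4) has no nonzero solution at $s=i\omega$. If $F_\Delta$ is not Hurwitz, then $F_{t\Delta}$ has an imaginary eigenvalue for some $t\in(0,1]$. Lemma 1(a) and compactness of $\mathcal D_2$ therefore show that conditions 2 and 3 are equivalent, and that they make every $F_\Delta$ Hurwitz.

The number $N\mathcal J(\Delta)$ is the squared $H_2$ norm of $\Phi_\Delta$. Under condition 2, Lemmas 1(b) and 2 give

$$N\mathcal J(\Delta)\le\pi^2(2nN)\sup_{\Delta'\in\mathcal D_2}\ \sup_{\mathrm{Re}\,s>0}2(\mathrm{Re}\,s)\|\Phi_{\Delta'}(s)\|^2\le\pi^2(2nN)(2\mathcal J_2).$$

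This proves (3) and condition 1. Clearly condition 1 implies condition 2. $\square$

### B. Uncomputability of the Cost

**Theorem 2.** *There are a rational constant $c>0$ and an algorithm with the following property. Given a Turing machine and an integer $n_0$, the algorithm constructs a rational $\lambda>0$ and a rational plant with $n\ge n_0$ modes. The plant has $R=I$ and $\gamma=1$, it satisfies the small gain condition, and*

$$\begin{aligned}\mathcal J_\infty&\ge\lambda&&\text{if the machine halts},\\ \mathcal J_\infty&<n^{-c}\lambda&&\text{if it does not}.\end{aligned}\tag{5}$$

*Consequently, for every copy-independent method there are such plants, with arbitrarily large $n$, on which every printed bound exceeds $n^c\mathcal J_\infty$. No algorithm returns a number in $[\mathcal J_\infty,n^c\mathcal J_\infty]$ for all these plants.*

The proof requires a definition and two lemmas.

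**Definition 2.** An *$\eta$-packing* of a simple graph $\mathsf G$ is a family of matrices $0\le T_j\le I$ of a common order, one for each vertex, such that $\mathrm{tr}(T_jT_l)\le\eta$ whenever $j$ and $l$ are adjacent. Its *value* is $\sum_j\mathrm{tr}\,T_j$. The supremum of the values, over all orders, is $\alpha_\eta(\mathsf G)$.

The number $\alpha_0(\mathsf G)$ is the projective packing number; see [14].

**Lemma 3.** *There are a rational $c>0$ and an algorithm which, given a Turing machine and $n_0$, constructs a graph $\mathsf G$ with $\nu\ge n_0$ vertices and rationals $\beta,\eta>0$ with the following properties. If the machine halts, $\mathsf G$ has a $0$-packing of value $\beta$ consisting of real projections. Otherwise,*

$$\alpha_\eta(\mathsf G)<\tfrac1{10}(2\nu)^{-c}\beta.$$

This lemma is proved in the Appendix.

We now associate a plant with a graph on $\{1,\dots,\nu\}$ and a rational $\eta>0$. Choose $\kappa$ to be the square of a rational number such that

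$$0<\delta:=\kappa-1\le\min\{1,\eta/(2\nu^2)\},$$

and put

$$\Omega=\frac{800\nu}{\delta},\qquad Z=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

Let $\mathsf C$ be the adjacency matrix. The matrix $I+\nu^{-1}\mathsf C\otimes Z$ is rational, and its eigenvalues lie in $(0,2)$. An $LDL^T$ factorization and the four-square theorem give rational two-column matrices $E_j$ such that

$$E_j^TE_j=I_2,\qquad E_j^TE_l=\nu^{-1}\mathsf C_{jl}Z\quad(j\ne l).\tag{6}$$

Assign two modes to vertex $j$, with two-component quadratures $q_j,p_j$. Thus $n=2\nu$. Let $R=I$, $\gamma=1$ and

$$H_1=\frac\Omega2\sum_jj\,(q_j^TZq_j+p_j^TZp_j),\quad L=\sqrt\kappa\,(q+ip),\quad z=\sum_jE_jq_j.\tag{7}$$

Then $D=\kappa I$ and $\|E\|^2\le2$.

A perturbation can turn any pair of modes into a parametric amplifier just below threshold. By (6), it can do so for adjacent vertices only on nearly orthogonal combinations of the copies. The next lemma makes this precise. It also allows a small controller, for use in Section V.

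**Lemma 4.** *The plant (7) satisfies the small gain condition. Moreover:*

*(a) For each $\Delta\in\mathcal D_N$ there is an $\eta$-packing of order $2N$ such that $\mathcal J(\Delta)\le(5\kappa/\delta)\sum_j\mathrm{tr}\,T_j$.*

*(b) If real projections $P_j$ of order $N$ form a $0$-packing, then $\mathcal J_N\ge\frac\kappa{2\delta}\sum_j\mathrm{tr}\,P_j$.*

*Statements (a) and (b) remain true if $M$ is replaced by $M+K$, where $K$ is real symmetric and $\|K\|\le\delta/5$.*

*Proof:* The transfer function is

$$G(s)=-\frac1{2i}\sum_j\left(\frac1{s+\kappa-ij\Omega}-\frac1{s+\kappa+ij\Omega}\right)E_jZE_j^T.$$

At most one of the frequencies $\pm j\Omega$ is at distance less than $\Omega/2$ from a given $\omega$. Hence $\|G\|_\infty\le1/(2\kappa)+2\nu/\Omega<1/2$. All eigenvalues of $F$ have real part $-\kappa$, so the small gain condition holds.

*Step 1: averaging.* Fix $N$ and $\Delta\in\mathcal D_N$, and suppress factors $\otimes I_N$. Put $X=\Delta/2$ and $X_j=E_j^TXE_j$. These are real symmetric contractions. Identify the real state space isometrically with $(\mathbb C^{2N})^\nu$ by $y_j=q_j+iZp_j$. For $K=0$, the drift is

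$$\dot y_j=-(\kappa+ij\Omega)y_j-iZE_j^TX\sum_lE_l(y_l+\bar y_l).$$

Write it as $\Omega F_0+F_1$, where $F_0$ multiplies $y_j$ by $-ij$. As a real matrix, $F_0$ is skew-symmetric. Also, $e^{2\pi F_0}=I$ and $\|F_1\|\le6$.

Let $\bar F$ be the mean of $e^{\varphi F_0}F_1e^{-\varphi F_0}$ over $0\le\varphi\le2\pi$. Only the terms mapping $y_j$ complex linearly to itself survive. Thus $\bar F$ is block diagonal, with blocks

$$\bar F_j=-\kappa I-iZX_j,\qquad \bar F_j+\bar F_j^\dagger\le-2\delta I.$$

We have $\|\bar F\|\le3$ and $\|F_1-\bar F\|\le5$. Define $T_j$ by

$$\bar F_jT_j+T_j\bar F_j^\dagger+2\delta I=0.\tag{8}$$

Then $0\le T_j\le I$. The solution of $\bar F\Sigma_0+\Sigma_0\bar F^T+\kappa I=0$ is the real form of $\bigoplus_j\kappa T_j/(2\delta)$. It commutes with $F_0$ and satisfies

$$\frac\kappa6I\le\Sigma_0\le\frac\kappa{2\delta}I,\qquad \frac1N\mathrm{Tr}\,\Sigma_0=\frac{2\kappa}\delta\sum_j\mathrm{tr}\,T_j.\tag{9}$$

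*Step 2: an error bound independent of $N$.* Put

$$U=(F_1-\bar F)\Sigma_0+\Sigma_0(F_1-\bar F)^T,\qquad \Sigma_1=-\frac1{2\pi}\int_0^{2\pi}\varphi\,e^{\varphi F_0}Ue^{-\varphi F_0}\,d\varphi.$$

The mean of $e^{\varphi F_0}Ue^{-\varphi F_0}$ is zero. Integration by parts gives $F_0\Sigma_1+\Sigma_1F_0^T=-U$. Also, $\|\Sigma_1\|\le\pi\|U\|\le16\kappa/\delta$. By (9), the matrix $\tilde\Sigma=\Sigma_0+\Sigma_1/\Omega$ therefore lies between $\frac34\Sigma_0$ and $\frac54\Sigma_0$.

For the full drift $\tilde F=\Omega F_0+F_1+\Theta K$, we obtain

$$\|\tilde F\tilde\Sigma+\tilde\Sigma\tilde F^T+\kappa I\|\le\frac{12\|\Sigma_1\|}\Omega+2\|K\|\|\tilde\Sigma\|\le\frac\kappa4+\frac\kappa4.$$

Thus $\tilde F$ is Hurwitz, and its stationary covariance $\Sigma$ satisfies $\frac12\Sigma\le\tilde\Sigma\le\frac32\Sigma$. It follows that $\frac12\Sigma_0\le\Sigma\le\frac52\Sigma_0$, and hence

$$\frac\kappa\delta\sum_j\mathrm{tr}\,T_j\le\mathcal J(\Delta)\le\frac{5\kappa}\delta\sum_j\mathrm{tr}\,T_j.\tag{10}$$

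*Step 3: proof of (a).* Since $\|X\|\le1$ and $\kappa\ge1$,

$$(XE_j-iE_jZ)^\dagger(XE_j-iE_jZ)\le2I+iZX_j-iX_jZ\le-(\bar F_j+\bar F_j^\dagger).$$

By (8), the matrix $Y_j=(XE_j-iE_jZ)T_j^{1/2}$ satisfies $\|Y_j\|_2^2\le2\delta$. For adjacent $j$ and $l$, symmetry of $X$ and (6) give

$$T_j^{1/2}E_j^TY_l-Y_j^\dagger E_lT_l^{1/2}=-\frac{2i}\nu\,T_j^{1/2}T_l^{1/2}.$$

Therefore

$$\mathrm{tr}(T_jT_l)=\|T_j^{1/2}T_l^{1/2}\|_2^2\le2\nu^2\delta\le\eta.$$

Together with (10), this proves (a).

*Step 4: proof of (b).* Write $E_j=[u_j\ v_j]$. By (6) and the packing property, the subspaces

$$\mathcal U=\sum_ju_j\otimes\mathrm{ran}\,P_j,\qquad \mathcal V=\sum_jv_j\otimes\mathrm{ran}\,P_j$$

are orthogonal. Let $X$ be $I$ on $\mathcal U$, $-I$ on $\mathcal V$, and zero on the orthogonal complement. Then $\Delta=2X$ belongs to $\mathcal D_N$.

The subspace $\mathbb C^2\otimes\mathrm{ran}\,P_j$ reduces both $X_j$ and $Z$. On it,

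$$X_j=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad \bar F_j=-\kappa I+\begin{bmatrix}0&i\\-i&0\end{bmatrix}.$$

Thus $\bar F_j=-\delta I$ on a reducing subspace of dimension $\mathrm{rank}\,P_j$, and $T_j=I$ there by (8). Hence $\mathrm{tr}\,T_j\ge\frac12\mathrm{tr}\,P_j$, and (10) proves (b). $\square$

*Proof of Theorem 2:* Apply Lemma 3, construct the plant (7), and put $\lambda=\kappa\beta/(2\delta)$. If the machine halts, Lemma 4(b) gives $\mathcal J_\infty\ge\lambda$. Otherwise, Lemma 4(a) gives

$$\mathcal J_\infty\le\frac{5\kappa}\delta\,\alpha_\eta(\mathsf G)<n^{-c}\lambda.$$

A copy-independent method never prints a number below $\lambda$ for a halting machine. If it did so for every nonhalting machine, the nonhalting machines would be recursively enumerable, which is false. For each $n_0$ there is therefore a nonhalting machine for which all printed bounds are at least $\lambda>n^c\mathcal J_\infty$.

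Finally, comparing a number in $[\mathcal J_\infty,n^c\mathcal J_\infty]$ with $\lambda$ would decide halting. $\square$

**Remark 1.** There is no computable bound on the size of array needed to reveal the worst cost. Suppose that one could compute from the plant an $N_0$ with $\max_{N\le N_0}\mathcal J_N\ge n^{-c}\mathcal J_\infty$. Comparing this maximum with $n^{-c}\lambda$ by quantifier elimination would then decide halting.

## V. COHERENT GUARANTEED COST CONTROLLER DESIGN

Following [4], add a controller Hamiltonian $H_3=\frac12x^TKx$ to each copy. The real symmetric matrix $K$ is the same for all copies and all $N$. The cost weight becomes $R+\rho K^2$, where $\rho>0$. Let $\mathcal J_\infty(K)$ be the resulting guaranteed cost per copy, and put $\mathcal J^*=\inf_K\mathcal J_\infty(K)$.

**Theorem 3.** *For the plants of Theorem 2 and the control weight $\rho=(5\lambda/\delta)^2$, the alternatives (5) hold with $\mathcal J^*$ in place of $\mathcal J_\infty$. Hence no algorithm taking a rational plant and $\rho$ as input always returns a number in $[\mathcal J^*,n^c\mathcal J^*]$.*

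*Proof:* If the machine does not halt, take $K=0$. Suppose that it halts. If $\|K\|\le\delta/5$, Lemma 4(b) gives $\mathcal J_\infty(K)\ge\lambda$.

Otherwise take $N=1$ and $\Delta=0$. Let $e$ be a unit eigenvector of $K$ with $|Ke|=\|K\|$, and put $e'=\Theta^Te$. Then $[e^Tx,e'^Tx]=i$. By the uncertainty relation, in every state

$$\langle x^T(I+\rho K^2)x\rangle\ge\langle(e'^Tx)^2\rangle+\rho\|K\|^2\langle(e^Tx)^2\rangle\ge\sqrt\rho\,\|K\|>\lambda.\qquad\square$$

**Remark 2.** Theorem 3 concerns the cost that a design procedure can certify. It does not exclude finding a good controller without a matching certificate.

## VI. ILLUSTRATIVE EXAMPLE

The effect of coupling many copies can be seen without Turing machines. We use the orthogonality graph familiar from quantum communication complexity [19]. Let $m$ be a multiple of four. The vertices are the $\nu=2^m$ vectors $\sigma\in\{-1,1\}^m$, and orthogonal vectors are adjacent. By the Frankl–Rödl theorem [20], every independent set has at most $(2-\epsilon_1)^m$ elements, for an absolute $\epsilon_1>0$. Form the plant (7) with $\eta=1/(16\nu^2)$.

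The projections $P_\sigma=\sigma\sigma^T/m$ form a $0$-packing. By Lemma 4(b),

$$\mathcal J_m\ge\frac\kappa{2\delta}\,\frac{2^m}m.$$

Now consider an $\eta$-packing of order four. Partition the unit sphere of $\mathbb C^4$ into a fixed number $C$ of sets, within each of which squared overlaps are at least $1/2$. Suppose that $\|T_j\|,\|T_l\|\ge1/\nu$ and that their leading eigenvectors lie in the same set. Then $\mathrm{tr}(T_jT_l)\ge1/(8\nu^2)>\eta$, so $j$ and $l$ are not adjacent. The vertices with $\|T_j\|<1/\nu$ contribute at most one to the value. Lemma 4(a) gives

$$\mathcal J_1\le\mathcal J_2\le\frac{5\kappa}\delta\left(1+C(2-\epsilon_1)^m\right).$$

Since $n=2^{m+1}$, the ratio $\mathcal J_m/\mathcal J_2$ grows at least as a positive power of $n$. Thus two copies decide stability, but logarithmically many copies can have a much larger cost per copy. For these plants, every copy-independent bound, including both bounds of [4], exceeds the single-system cost $\mathcal J_1$ by a power of $n$.

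## VII. CONCLUSION

For arrays of linear quantum systems with constant, norm-bounded quadratic perturbations, a frequency dependent Popov condition settles robust stability. There is no corresponding complete method for the quadratic cost. Any algorithm whose bounds hold for all array sizes loses a factor $n^c$ on some plants, while a loss of at most $40n$ is achievable.

The exponent $c$ obtained here is small, and it remains open whether it can be taken arbitrarily close to one. The uncomputability does not apply to a fixed array size.

## APPENDIX

This appendix proves Lemma 3. Its notation is independent of that used for the plant.

### A. Cited Results

A *game* has two disjoint finite sets of questions, a rational distribution $p(x,y)$ on their product, and answers $1,\dots,A$. For each $(x,y)$, each answer pair is either accepted or rejected.

A *strategy* consists of a square matrix $\Psi$ with $\|\Psi\|_2=1$ and, for each question $x$, mutually orthogonal projections $P_{x,1},\dots,P_{x,A}$ summing to $I$. Its winning probability is

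$$\sum_{x,y}p(x,y)\sum_{(a,b)\text{ accepted}}\|P_{x,a}\Psi P_{y,b}\|_2^2.\tag{11}$$

This is the usual entangled strategy, with the bipartite state written as a matrix. The maximally entangled state is $\Psi=I$.

**Lemma 5** ([11], with the constant answer size of [12]). *There are an integer $A$, a rational $\epsilon\in(0,1)$ and an algorithm that converts any Turing machine into a game with $A$ answers such that the following holds. If the machine halts, some strategy with $\Psi=I$ wins with probability one. Otherwise, every strategy wins with probability at most $1-\epsilon$.*

The upper bound also holds for projections whose sum is at most $I$, since completing them cannot decrease (11).

**Lemma 6** (Margulis, Gabber and Galil; see [21, Section 8]). *For every $m$, there is an explicit $8$-regular multigraph on $m^2$ vertices whose symmetric transition matrix $W$ has norm at most $5\sqrt2/8$ on functions of mean zero.*

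### B. Proof of Lemma 3

*Step 1: the graph.* Take the game of Lemma 5. Let $\mu$ be the equal mixture of the two marginals of $p$, and let $m$ be a common denominator of its values. Let $\mathsf V$ be the vertex set in Lemma 6. Assign a question $x(v)$ to each $v\in\mathsf V$, so that $x(v)$ has law $\mu$ when $v$ is uniform.

Choose $k\ge n_0$ with $2^k\ge2m^2A$ and $e^{\epsilon k/100}>20$. There are $\beta=m^28^k$ walks $(v_0,\dots,v_k)$, counted with edge multiplicities. A vertex of $\mathsf G$ is such a walk together with answers $(a_0,\dots,a_k)$. Its *label at level $i$* is $(x(v_i),a_i)$. Thus

$$\nu=\beta A^{k+1},\qquad 2\nu\le(16A)^k.\tag{12}$$

Two labels *conflict* if they give different answers to the same question, or if they form a rejected pair for questions with $p(x,y)>0$. Two vertices are adjacent if their labels conflict at some common level. No label conflicts with itself, so the graph is simple.

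Choose a rational $\zeta>0$ so small that $\xi=13A^4\nu\zeta$ satisfies

$$A\sqrt{k\xi}+2(k+1)\nu\xi<e^{-\epsilon k/50},\tag{13}$$

and put $\eta=\zeta^6$. In particular, $A^2\xi\le1$. All these choices are effective.

*Step 2: the halting case.* A perfect strategy with $\Psi=I$ has $P_{x,a}P_{y,b}=0$ for conflicting labels. The projections $\bigotimes_{i=0}^kP_{x(v_i),a_i}$ therefore form a $0$-packing. For each walk they sum to $I$, so the value is $\beta$. Regarding the complex space as a real space of twice the dimension makes them real and preserves their normalized traces.

From now on, suppose that the machine does not halt, and let $(T_u)$ be any $\eta$-packing.

*Step 3: measurements at each level.* Fix a level $i$. Let $B_{x,a}$ be the sum of the $T_u$ with label $(x,a)$ at that level. Let $\Pi_{x,a}$ be its spectral projection for $[\zeta^2,\infty)$. Since $\Pi_{x,a}\le B_{x,a}/\zeta^2$, conflicting labels satisfy

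$$\|\Pi_{x,a}\Pi_{y,b}\|_2^2\le\zeta^{-4}\,\mathrm{tr}(B_{x,a}B_{y,b})\le\nu^2\zeta^2.$$

If $u$ has label $(x,a)$, then $T_u\le B_{x,a}$, and so $\|(I-\Pi_{x,a})T_u^{1/2}\|_2\le\zeta$.

We make the projections for each question exactly orthogonal. Suppress $x$, put $O=\sum_aa\Pi_a$, and let $P_a$ be the spectral projection of $O$ for $[a-\frac12,a+\frac12)$. Then

$$\|(I-P_a)\Pi_a\|_2\le2\|(O-aI)\Pi_a\|_2\le2A^2\nu\zeta.$$

For $b\ne a$ we have $P_a=P_a(I-P_b)$, so $\|P_a\Pi_b\|_2\le2A^2\nu\zeta$ as well. Since $O\ge\frac12I$ on the range of $P_a$,

$$\|P_a(I-\Pi_a)\|_2\le2\|P_aO(I-\Pi_a)\|_2\le2\sum_{b\ne a}b\,\|P_a\Pi_b\|_2\le4A^4\nu\zeta.$$

Hence $\|P_a-\Pi_a\|_2\le6A^4\nu\zeta$. We have obtained projections $P^i_{x,a}$, mutually orthogonal in $a$, such that

$$\|P^i_{x,a}P^i_{y,b}\|_2\le\xi\quad\text{for conflicting labels},\tag{14}$$

$$\|(I-P^i_{x,a})T_u^{1/2}\|_2\le\xi\quad\text{if $u$ has label $(x,a)$ at level $i$}.\tag{15}$$

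*Step 4: a gap at each level.* Define

$$\mathcal Q^i_x(\Psi)=\sum_aP^i_{x,a}\Psi P^i_{x,a}.$$

This is an orthogonal projection on the Hilbert space of matrices with norm $\|\cdot\|_2$. It preserves the set $\{0\le\Psi\le I\}$. We claim that

$$\epsilon\|\Psi\|_2^2\le2\,\mathbb E_{x\sim\mu}\|\Psi-\mathcal Q^i_x\Psi\|_2^2+3A^2\xi\qquad\text{whenever }\|\Psi\|\le1.\tag{16}$$

Suppress $i$, fix $(x,y)$ with $p(x,y)>0$, and put $P_x=\sum_aP_{x,a}$. The map

$$\mathcal E(\Psi)=(I-P_x)\Psi+\sum_{(a,b)\text{ rejected}}P_{x,a}\Psi P_{y,b}$$

is also an orthogonal projection, and

$$\|\Psi\|_2^2-\sum_{(a,b)\text{ accepted}}\|P_{x,a}\Psi P_{y,b}\|_2^2=\|\mathcal E\Psi\|_2^2+\|P_x\Psi(I-P_y)\|_2^2.\tag{17}$$

We have $\mathcal E\mathcal Q_x\Psi=\sum_{\text{rejected}}P_{x,a}\Psi P_{x,a}P_{y,b}$. Therefore (14) gives

$$\|\mathcal E\Psi\|_2\le\|\Psi-\mathcal Q_x\Psi\|_2+A^2\xi.$$

Since $(\mathcal Q_y\Psi)(I-P_y)=0$, the last term in (17) is at most $\|\Psi-\mathcal Q_y\Psi\|_2^2$. The right side of (17) is thus at most

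$$\|\Psi-\mathcal Q_x\Psi\|_2^2+\|\Psi-\mathcal Q_y\Psi\|_2^2+3A^2\xi.$$

By Lemma 5, the average of the left side under $p$ is at least $\epsilon\|\Psi\|_2^2$. This proves (16).

*Step 5: decay along the walk.* For matrix-valued functions on $\mathsf V$, put $|f|^2=\mathbb E_v\|f(v)\|_2^2$. Let $\mathcal Q^i$ act at $v$ by $\mathcal Q^i_{x(v)}$, and define

$$f_0=\mathcal Q^0I,\qquad f_i=\mathcal Q^iWf_{i-1}.$$

All values of these functions lie between $0$ and $I$. Write $f_{i-1}=\Psi+h$, where $\Psi$ is the mean of $f_{i-1}$, and put $g=Wf_{i-1}=\Psi+Wh$. Lemma 6 and orthogonality give

$$|f_{i-1}|^2-|f_i|^2\ge\tfrac7{32}|h|^2+|g-\mathcal Q^ig|^2\ge\tfrac15\left(|h|^2+|g-\mathcal Q^ig|^2\right).$$

Also, $|\Psi-\mathcal Q^i\Psi|\le|g-\mathcal Q^ig|+|h|$. Using (16) and $|f_{i-1}|^2=\|\Psi\|_2^2+|h|^2$, we obtain

$$\epsilon|f_{i-1}|^2\le5\left(|h|^2+|g-\mathcal Q^ig|^2\right)+3A^2\xi.$$

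These inequalities imply $|f_i|^2\le(1-\epsilon/25)|f_{i-1}|^2+A^2\xi$. Hence

$$|f_k|\le e^{-\epsilon k/50}+A\sqrt{k\xi}.\tag{18}$$

*Step 6: the value of the packing.* For a vertex $u$, let $P^i$ be the projection belonging to its label at level $i$, and put $C_u=P^k\cdots P^0$. The identity

$$I-C_u=\sum_{i=0}^kP^k\cdots P^{i+1}(I-P^i)$$

and (15) give $\|T_u^{1/2}\|_2\le\|C_u\|_2+(k+1)\xi$. Both norms are at most one, so

$$\mathrm{tr}\,T_u\le\mathrm{tr}(C_uC_u^\dagger)+2(k+1)\xi.$$

For a fixed walk, the sum of $C_uC_u^\dagger$ over all answers is $\mathcal Q^k_{x(v_k)}\cdots\mathcal Q^0_{x(v_0)}I$. Since $W$ is symmetric, the average of this matrix over walks ending at $v$ is $f_k(v)$. Therefore

$$\sum_u\mathrm{tr}(C_uC_u^\dagger)=\beta\,\mathbb E_v\,\mathrm{tr}f_k(v)\le\beta|f_k|.$$

By (13) and (18), it follows that $\alpha_\eta(\mathsf G)\le2\beta e^{-\epsilon k/50}$.

Fix a rational $c$ with $0<c\le\epsilon/(100\ln(16A))$. This constant does not depend on the machine. The choice of $k$ and (12) give

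$$\alpha_\eta(\mathsf G)<\tfrac1{10}\beta e^{-\epsilon k/100}\le\tfrac1{10}(2\nu)^{-c}\beta.\qquad\square$$
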